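# On Closing the Square-Root Gap of the Approximate Linear Program for Network Revenue Management with Sinusoidal Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate linear program for network revenue management reduces to a compact linear program when the value function approximations are affine. If a fixed instance is scaled by a factor $k$, then this program improves on the deterministic upper bound by only $O(1)$, whereas the optimal revenue can be lower by order $\sqrt k$. We ask which basis functions recover the difference while keeping the program compact. We consider independent demands with finitely many demand phases, and our constants depend on the instance. We show that adding a number of sinusoids that is polylogarithmic in $k$, though possibly exponential in the number of flight legs, yields an explicit linear program whose bound is within $o(\sqrt k)$ of the optimal revenue on every instance. Neither the separable piecewise linear bound nor the perfect hindsight bound has this property. A single frequency already recovers order $\sqrt k$ whenever the gap has this order, through a second-order cone program of essentially the same size as the affine one. In contrast, nondecreasing polynomials of degree $o(\sqrt k)$ recover only $o(\sqrt k)$, and this threshold on the degree is sharp.

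## 1 Introduction

Upper bounds on the optimal total expected revenue are the usual yardstick for control policies in network revenue management. The simplest one comes from the deterministic linear program, which replaces demands with their means. When demands and capacities are scaled by a factor $k$, its error is $O(\sqrt k)$; see Talluri and van Ryzin (1998). The error can have exactly this order, for example when the linear program is degenerate or when low fares stop arriving before high fares do.

Adelman (2007) obtains a tighter bound from affine value function approximations. Tong and Topaloglu (2014) reduce his exponentially large formulation to a compact linear program that tracks the expected remaining capacities. They observe that the constraints linking the decisions to these capacities are inactive until a flight leg is down to its last seat in expectation. This feature makes their program fast, but it also limits the gain over the deterministic bound to $O(1)$. One may therefore ask what else the program should track in order to see the $\sqrt k$ term. Variances and higher moments are the obvious candidates.

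In this paper, we show that a much better choice is a few values of the characteristic function. We fix an instance with independent demands and finitely many demand phases, and let $k$ grow.

First, we extend the program of Tong and Topaloglu (2014) with sinusoids whose wavelengths are roughly $\sqrt k$ seats. With polylogarithmically many of them, the resulting linear program is within $o(\sqrt k)$ of the optimal revenue. We need no assumption on the network topology, degeneracy or order of arrivals. The exponent in the polylogarithm is at most twice the number of flight legs.

Second, we show that one frequency gains order $\sqrt k$ whenever the deterministic bound is off by this order. It costs one complex variable for each itinerary and time period. If arrivals are stationary and the optimal static bid prices form a line segment, then it asymptotically removes at least 56% of such a gap.

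Third, we show that nondecreasing polynomials of degree $d$ gain only $O((dk)^{1/3})$, while they leave an error of $o(\sqrt k)$ once $d/\sqrt k\to\infty$. We also give an instance where the negative result holds without monotonicity.

Several papers strengthen the affine bound. Vossen and Zhang (2015) and Kunnumkal and Talluri (2016a) give compact formulations for separable piecewise linear approximations, whose bound equals the Lagrangian bound of Topaloglu (2009). Kunnumkal and Talluri (2016b) prove the $O(1)$ limit on the gain of affine approximations. Laumer and Barz (2023) use functions of subnetworks, and Adelman et al. (2025) generate exponential ridge functions. Pakiman et al. (2021) use random Fourier functions in approximate linear programs for general Markov decision processes, so the use of sinusoids is not new in itself. To our knowledge, none of these papers gives a compact program with $o(\sqrt k)$ error.

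Another line of work uses the perfect hindsight bound, which is usually estimated by simulation. With stationary arrivals, its error is $o(\sqrt k)$ by Reiman and Wang (2008) and $O(1)$ by Bumpensanti and Wang (2020). The latter is sharper than our guarantee in that case. Li et al. (2026) give a Gaussian benchmark with $O(1)$ error under stationary multinomial logit choice, and Yan et al. (2024) use a Gaussian stochastic program for restless bandits. With nonstationary arrivals, the hindsight bound can miss the entire $\sqrt k$ term, and so can the separable bound, as we show in Section 6.

Section 2 formulates the problem, and Section 3 introduces the basis functions. Section 4 gives the reduced linear program, and Section 5 bounds its error. Section 6 treats a single frequency. Section 7 treats polynomials, and Section 8 concludes.

## 2 Problem Formulation

The sets of flight legs and itineraries are $\mathcal L$ and $\mathcal J$. Itinerary $j$ has fare $f_j\ge0$ and consumption vector $a_j\in\{0,1\}^{\mathcal L}$. These vectors are the columns of the matrix $A$. There are $N$ demand phases. In each time period of phase $n$, independently of the other periods, itinerary $j$ is requested with probability $\lambda_{jn}$. Adding a dummy itinerary if necessary, we have $\sum_j\lambda_{jn}=1$. We let $\mathcal J_n=\{j:\lambda_{jn}>0\}$ and discard itineraries that are never requested. These data and a positive integer vector $c$ form an *instance*.

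At scale $k$, each phase lasts $k$ periods and the capacity vector is $kc$. Thus there are $\tau=kN$ periods, the request probabilities are $p_{jt}=\lambda_{j,\lceil t/k\rceil}$, and the state space is $\mathcal X=\prod_i\{0,\dots,kc_i\}$. In state $x$, the open itineraries are given by a vector in $\mathcal U(x)=\{u\in\{0,1\}^{\mathcal J}:u_ja_j\le x\ \forall j\}$. We write $\mathrm{OPT}$ for the optimal total expected revenue.

All implied constants may depend on the instance, but not on $k$ or on the degrees $m$ and $d$ used later. We assume in the proofs that $k$ is large. We use $|\cdot|$ for the Euclidean norm, $e_i$ for a unit vector, and $x^\pm=\max\{\pm x,0\}$.

The deterministic linear program is

$$Z_D=\max\Big\{\sum_{t,j}p_{jt}f_jy_j:\ \sum_{t,j}p_{jt}a_jy_j\le kc,\ \ 0\le y\le1\Big\}.\tag{1}$$

Let $\mathcal Z$ be the set of optimal dual vectors for the capacity constraints. It is a polytope that does not depend on $k$. A linear program with an optimal solution has a strictly complementary optimal pair; see Goldman and Tucker (1956). We fix such a pair $(\bar y,z)$ and let $r_j=f_j-z\cdot a_j$. Then $\bar y_j=1$ if $r_j>0$, $\bar y_j=0$ if $r_j<0$, and $0<\bar y_j<1$ if $r_j=0$. Also, $z_i>0$ exactly when the constraint for leg $i$ is tight.

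The *static policy* opens itinerary $j$ with probability $\bar y_j$. Ignoring capacities, let $B_t$ be its consumption vector in period $t$, and let $b_n=\mathbb EB_t$ for $t$ in phase $n$. The fluid path and the noise in phase $n$ are

$$\bar x_t=kc-\sum_{s<t}\mathbb EB_s,\qquad \xi_n=\sum_{t=k(n-1)+1}^{kn}(b_n-B_t).$$

We often analyze a *virtual* policy that ignores capacities, and implement it by rejecting the sales that are infeasible. If the virtual remaining capacity is $Y$, then

$$\text{the number of sales rejected so far is at most }\textstyle\sum_iY_i^-.\tag{2}$$

To see this, charge each rejection to an empty leg that it needs. On such a leg, the real capacity is zero and exceeds $Y_i$ by at least the number of charges. Applying (2) to the static policy gives $Z_D-\mathrm{OPT}=O(\sqrt k)$.

Finally, we define the subspaces

$$S_{N+1}=\operatorname{span}\{e_i:z_i=0\},\qquad S_n=S_{n+1}+\operatorname{span}\{a_j:j\in\mathcal J_n,\ r_j=0\}.$$

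A deviation from the fluid path in phase $n$ can be absorbed at no cost when it lies in $S_n$. By strict complementarity, the affine hull of $\mathcal Z$ is $z+S_1^\perp$.

## 3 Approximate Linear Program

Given a class of functions, the approximate linear program chooses $\tilde V_1,\dots,\tilde V_\tau$ in this class, with $\tilde V_{\tau+1}=0$, to solve

$$\min\Big\{\tilde V_1(kc):\ \tilde V_t(x)\ge\sum_jp_{jt}\big\{f_ju_j+\tilde V_{t+1}(x-u_ja_j)\big\}\ \ \forall x\in\mathcal X,\ u\in\mathcal U(x),\ t\le\tau\Big\}.\tag{3}$$

Every feasible solution dominates the value functions, so problem (3) gives an upper bound on $\mathrm{OPT}$. For affine functions, Tong and Topaloglu (2014) prove that its value equals

$$\begin{aligned}Z_A=\max\quad&\sum_{t,j}p_{jt}f_jy_{jt}\\ \text{subject to}\quad&w_1=kc,\qquad w_{t+1}=w_t-\sum_jp_{jt}a_jy_{jt}&&\forall t\le\tau\\&a_{ij}y_{jt}\le w_{it},\qquad0\le y_{jt}\le1&&\forall i,\ j,\ t\le\tau.\end{aligned}\tag{4}$$

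These constraints imply $w_{\tau+1}\ge0$, so $Z_A\le Z_D$. Since $y_{jt}=(1-1/k)\bar y_j$ is feasible, we have $Z_D-Z_A=O(1)$.

Our additional basis functions have period $P=\lceil\sqrt k\log k\rceil$ in each capacity. They are specified by a degree $m\ge1$ and a $q\times|\mathcal L|$ integer matrix $M$. We call $M$ *admissible* if it has an integer right inverse $M^+$ and its kernel lies in $S_N$.

The identity matrix is always admissible, and it gives basis functions that do not depend on the fares or demands. Since $S_N$ is spanned by integer vectors, a basis of the lattice $S_N\cap\mathbb Z^{\mathcal L}$ extends to one of $\mathbb Z^{\mathcal L}$. Hence there is also an admissible matrix with $q=|\mathcal L|-\dim S_N$. This number equals $\dim\mathcal Z$ when every itinerary can be requested in the last phase.

Let $\mathcal P$ be the space of real trigonometric polynomials on $\mathbb R^q/\mathbb Z^q$ with degree at most $m$ in each coordinate. Writing $\iota=\sqrt{-1}$, we use the classical Fejér–Korovkin kernel

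$$F(\theta)=\prod_{l=1}^q\frac2{m+2}\Big|\sum_{v=0}^m\sin\Big(\frac{(v+1)\pi}{m+2}\Big)e^{2\pi\iota v\theta_l}\Big|^2.$$

It is a nonnegative member of $\mathcal P$ with $\int F=1$ and $\int\cos(2\pi\theta_l)F(\theta)\,d\theta=\cos(\pi/(m+2))$. Since $1-\cos2\pi\theta_l\ge8\theta_l^2$ for $|\theta_l|\le1/2$, it follows that

$$\int_{[-1/2,1/2]^q}|\theta|\,F(\theta)\,d\theta=O(1/m).\tag{5}$$

Let $\mathcal K=\{0,\frac1{2m+1},\dots,\frac{2m}{2m+1}\}^q$ be a grid with $K=(2m+1)^q$ points. Our basis functions are

$$\varphi_s(x)=\frac1K\,F\Big(\frac{Mx}P-s\Big),\qquad s\in\mathcal K.$$

Evaluation on the grid is a bijection from $\mathcal P$ to $\mathbb R^{\mathcal K}$, so we identify $g\in\mathcal P$ with its vector of grid values. Averaging over the grid integrates trigonometric polynomials of degree at most $2m$ in each coordinate exactly. Therefore,

$$g\cdot\varphi(x)=(g*F)(Mx/P)\qquad\forall g\in\mathcal P,\tag{6}$$

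where $*$ denotes convolution. Taking $g=1$ shows that $\varphi(x)$ is a probability vector. Let $T_a$ be the $K\times K$ matrix whose transpose maps $g$ to $g(\cdot-Ma/P)$. By (6), we have $\varphi(x-a)=T_a\varphi(x)$. Thus a sale acts linearly on the basis functions, which is the property that we use to obtain a compact program.

## 4 Reduced Linear Program

We add the vectors of decision variables $\mu_t,\mu_{jt},\sigma_i\in\mathbb R^{\mathcal K}$ to problem (4), along with the constraints

$$\begin{aligned}&\mu_1=\varphi(kc),\qquad\mu_{t+1}=\mu_t+\sum_jp_{jt}(T_{a_j}-I)\mu_{jt}&&\forall t\le\tau&&\text{(7a)}\\&0\le\mu_{jt}\le\mu_t,\qquad\mathbf 1\cdot\mu_{jt}=y_{jt}&&\forall j,\ t\le\tau&&\text{(7b)}\\&\varphi(0)=\mu_{\tau+1}+\sum_i(T_{e_i}-I)\sigma_i&&&&\text{(7c)}\\&\sigma_i\ge0,\qquad\mathbf 1\cdot\sigma_i=w_{i,\tau+1}&&\forall i.&&\text{(7d)}\end{aligned}$$

We call the result problem (7) and denote its value by $Z_F$. It has $O(K(|\mathcal J|\tau+|\mathcal L|))$ more variables and constraints than problem (4).

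Constraints (7a) and (7b) resemble the flow constraints of a decision process with $K$ states, except that the matrices $T_a$ may have negative entries. Constraints (7c) and (7d) say that removing the unsold seats at departure must bring the capacities to zero. The next proposition shows that problem (7) is a relaxation of the approximate linear program.

**Proposition 1** *Let $Z_\varphi$ be the value of problem (3) over the span of the affine functions and $\{\varphi_s:s\in\mathcal K\}$. Then $\mathrm{OPT}\le Z_\varphi\le Z_F\le Z_A$.*

**Proof** Only the middle inequality needs an argument. A feasible solution to the dual of problem (3) gives, for each $t\le\tau$, the distribution of a pair $(X_t,u_t)$ with $u_t\in\mathcal U(X_t)$. The mean of each basis function at $X_1$ is its value at $kc$. Its mean at $X_{t+1}$ equals its mean after one transition from $(X_t,u_t)$.

Let $X_{\tau+1}$ be the state after one transition from $(X_\tau,u_\tau)$, and set

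$$w_t=\mathbb EX_t,\qquad y_{jt}=\mathbb Eu_{jt},\qquad\mu_t=\mathbb E\varphi(X_t),\qquad\mu_{jt}=\mathbb E[u_{jt}\varphi(X_t)].$$

These values satisfy (4), (7a) and (7b), and they preserve the objective value. Now remove the seats in $X_{\tau+1}$ one at a time. Let $\sigma_i$ be the expected sum of $\varphi(x)$ over the states $x$ from which we remove a seat of leg $i$. Then (7d) holds, and (7c) follows by telescoping. □

## 5 Accuracy of the Reduced Linear Program

The next proposition is our main result.

**Proposition 2** *For every instance and admissible matrix $M$, there is a constant $C$ such that, for all $k\ge2$ and $m\ge1$,*

$$0\le Z_F-\mathrm{OPT}\le C\Big(\frac{\sqrt k\log k}m+k^{1/4}\sqrt{\log k}\Big).$$

Choosing $m=\lceil\log^2k\rceil$ gives an error of $O(\sqrt k/\log k)$ with $O(\log^{2q}k)$ basis functions.

The difficulty is that periodic functions cannot distinguish states that are $P$ seats apart. In effect, they let the airline trade blocks of $P$ seats at the prices $z$ after seeing the demand. We first describe the cost of deviating from the fluid path, and then show that this trading option barely reduces it.

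### 5.1 Cost of Deviations

Let $\bar f=1+\max_jf_j$. The cone of possible adjustments to the sales in phase $n$ is

$$\mathcal D_n=\{\delta\in\mathbb R^{\mathcal J}:\ \delta_j=0\ \ \forall j\notin\mathcal J_n,\quad r_j\delta_j\le0\ \ \forall j\}.$$

For $x\in\mathbb R^{\mathcal L}$, we let $G_{N+1}(x)=\sum_{i:z_i>0}(z_ix_i^++\bar fx_i^-)$ and

$$H_n(x)=\inf_{\delta\in\mathcal D_n}\{-r\cdot\delta+G_{n+1}(x-A\delta)\},\qquad G_n(x)=\mathbb EH_n(x+\xi_n).\tag{8}$$

For any function $G$, let $G^\sharp(x)=\inf_{\nu\in\mathbb Z^{\mathcal L}}G(x+P\nu)$. We define $\hat H_n$ and $\hat G_n$ by the same recursion, starting from $\hat G_{N+1}=G_{N+1}^\sharp$. These functions have period $P$ in each coordinate.

Each step of (8) takes an infimum or an average of translates. Hence all of these functions are nonnegative, share a Lipschitz constant $\Lambda$ that is independent of $k$, and increase by at most $z\cdot v$ when $x$ increases by $v\ge0$. The functions with index $n$ are invariant under translations in $S_n$. Taking $\delta=0$ gives $H_n\le G_{n+1}$ and $\hat H_n\le\hat G_{n+1}$. In particular, $G_n(0)$ and $H_n(0)$ are $O(\sqrt k)$. Since $\mathcal D_n$ is a convex cone, we also have

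$$\hat H_n(x)\le-r\cdot\delta+\hat H_n(x-A\delta)\qquad\forall\delta\in\mathcal D_n.\tag{9}$$

Choose $\gamma>0$ such that $\gamma\le\min\{z_i,\bar f\}$ whenever $z_i>0$, and $\gamma|a_j|\le|r_j|$ whenever $r_j\ne0$. Then $G_{N+1}(x)\ge\gamma\operatorname{dist}(x,S_{N+1})$, and $-r\cdot\delta\ge\gamma\operatorname{dist}(A\delta,S_n)$ on $\mathcal D_n$. Backward induction with the triangle and Jensen inequalities gives

$$H_n(x)\ge\gamma\operatorname{dist}(x,S_n),\qquad G_n(x)\ge\gamma\operatorname{dist}(x,S_n).\tag{10}$$

We call a probability *negligible* if it is $\exp(-\Omega(\log^2k))$. By Hoeffding's inequality, for fixed $\eta>0$, a sum of at most $k$ independent, centered and uniformly bounded vectors exceeds $\eta P$ in norm with negligible probability.

### 5.2 Lower Bound on the Optimal Revenue

The next lemma uses one late correction in each phase, an idea that goes back to Reiman and Wang (2008).

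**Lemma 1** *We have $\mathrm{OPT}\ge Z_D-G_1(0)-O(\sqrt P)$.*

**Proof** First, some $\delta$ with $|\delta|=O(|x|+\sqrt k)$ comes within one of the infimum in (8). Indeed, for any $\delta$ that comes within one, both $-r\cdot\delta$ and $\gamma\operatorname{dist}(x-A\delta,S_{n+1})$ are at most $H_n(x)+1=O(|x|+\sqrt k)$. The first bound controls the components with $r_j\ne0$. The second then controls the projection of $\sum_{j:r_j=0}a_j\delta_j$ onto $S_{n+1}^\perp$. Replace the components in $\{j\in\mathcal J_n:r_j=0\}$ with the shortest vector giving the same projection. This gives the required bound without changing the objective.

Now consider the following virtual policy. Let $\zeta_n$ be its deviation from the fluid path at the start of phase $n$, so that $\zeta_1=0$. It follows the static policy for $k-P$ periods, reaching the deviation $\zeta_n+\xi_n'$, and chooses $\delta_n$ as above for this deviation. In the last $P$ periods, it opens $j\in\mathcal J_n$ with probability $\bar y_j+\delta_{jn}/(P\lambda_{jn})$. If one of these numbers is outside $[0,1]$, then the policy *fails* and uses $\delta_n=0$. We have

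$$\zeta_{n+1}=\zeta_n+\xi_n'-A\delta_n+\xi_n'',$$

where $\xi_n''$ is conditionally a sum of $P$ independent, centered and bounded vectors.

By strict complementarity and the definition of $\mathcal D_n$, there is no failure when $|\delta_n|/P$ is below a positive constant. By induction over the phases, this is the case if all $|\xi_n'|$ and $|\xi_n''|$ are at most $\eta P$ for a small enough $\eta$. Thus, except with negligible probability, the policy never fails and $|\zeta_{N+1}|=O(P)$. All quantities are $O(k)$ on the exceptional event. Since $\xi_n$ is distributed as $\xi_n'$ plus $P$ further independent terms, the Lipschitz property gives

$$\mathbb E[-r\cdot\delta_n+G_{n+1}(\zeta_{n+1})]\le\mathbb EH_n(\zeta_n+\xi_n')+O(\sqrt P)\le\mathbb EG_n(\zeta_n)+O(\sqrt P).\tag{11}$$

Let $Y=\bar x_{\tau+1}+\zeta_{N+1}$ be the final virtual capacity. Using $f_j=r_j+z\cdot a_j$ and (2), the implemented policy earns at least

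$$Z_D+\sum_n\mathbb E[r\cdot\delta_n]-\mathbb E\sum_i(z_iY_i+\bar fY_i^-).$$

If $z_i>0$, then $\bar x_{i,\tau+1}=0$, so these legs contribute at most $G_{N+1}(\zeta_{N+1})$ to the last sum. The other legs have $\bar x_{i,\tau+1}=\Omega(k)$ and contribute $o(1)$ in expectation. Adding (11) over $n$ completes the proof. □

### 5.3 Effect of Periodicity

**Lemma 2** *We have $\hat G_1(0)\ge G_1(0)-o(1)$.*

**Proof** Each $S_n$ is spanned by integer vectors, so the projection onto $S_n^\perp$ is a rational matrix. Hence there is $\kappa>0$ such that $\operatorname{dist}(\nu,S_n)\ge\kappa$ for every $n$ and every integer vector $\nu\notin S_n$. Let $h_{N+1}=\gamma\kappa P/4$ and $h_n=h_{n+1}/2$. We show by backward induction that, uniformly in $x$,

$$\hat G_n(x)\ge\min\{h_n,G_n^\sharp(x)\}-o(1).\tag{12}$$

This is immediate for $N+1$. If it holds for $n+1$, then interchanging infima and using $-r\cdot\delta\ge0$ gives $\hat H_n\ge\min\{2h_n,H_n^\sharp\}-o(1)$.

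Both sides of (12) are periodic, so we may assume that $x$ is a closest point to $S_n$ in $x+P\mathbb Z^{\mathcal L}$. Then $\operatorname{dist}(x+P\nu,S_n)\ge\kappa P/2$ for integer $\nu\notin S_n$. Let $W=H_n(x+\xi_n)$, so that $\mathbb EW=G_n(x)$ and $|W-\mathbb EW|\le\Lambda(|\xi_n|+\mathbb E|\xi_n|)$. Except with negligible probability, we have both $|\xi_n|\le\kappa P/4$ and $W-\mathbb EW\le h_n$.

On this event, $H_n(x+\xi_n+P\nu)$ equals $W$ for $\nu\in S_n$. For $\nu\notin S_n$, it is at least $\gamma\kappa P/4\ge2h_n$ by (10). Therefore,

$$\min\{2h_n,H_n^\sharp(x+\xi_n)\}=\min\{2h_n,W\}\ge\min\{h_n,\mathbb EW\}+W-\mathbb EW.$$

Off this event, the left side is nonnegative and the right side is $O(k)$. Taking expectations gives $\hat G_n(x)\ge\min\{h_n,G_n(x)\}-o(1)$, which implies (12). For $n=1$ and $x=0$, the same inequality proves the lemma, because $G_1(0)=O(\sqrt k)$ is smaller than $h_1$. □

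### 5.4 Proof of Proposition 2

We construct periodic functions that satisfy the Bellman inequalities. We then smooth them by convolution, which is a standard device for Bellman equations, and use them as multipliers in problem (7).

Let $\rho_t=\sum_{s\ge t}\sum_jp_{js}r_j\bar y_j$, so that $Z_D=kz\cdot c+\rho_1$. For $k(n-1)<t\le kn+1$, define

$$U_t^n(x)=\rho_t-\mathbb E\hat H_n\Big(x-\sum_{s=t}^{kn}B_s-\bar x_{kn+1}\Big).$$

Let $t$ be in phase $n$ and $j\in\mathcal J_n$. Applying (9) with $\delta=\pm e_j$, the quantity $r_j+U_{t+1}^n(x-a_j)-U_{t+1}^n(x)$ is nonnegative if $r_j\ge0$ and nonpositive if $r_j\le0$. Its positive part is therefore $\bar y_j$ times itself. Conditioning on $B_t$, we obtain

$$U_t^n(x)=U_{t+1}^n(x)+\sum_jp_{jt}\big[r_j+U_{t+1}^n(x-a_j)-U_{t+1}^n(x)\big]^+.$$

The right side equals $\sum_jp_{jt}\max\{U_{t+1}^n(x),\,r_j+U_{t+1}^n(x-a_j)\}$, so it is monotone in $U_{t+1}^n$. At the boundary between two phases,

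$$U_{kn+1}^{n+1}(x)=\rho_{kn+1}-\hat G_{n+1}(x-\bar x_{kn+1})\le U_{kn+1}^n(x).$$

Letting $U_t=U_t^{\lceil t/k\rceil}$ for $t\le\tau$ and $U_{\tau+1}=U_{\tau+1}^N$, we conclude that

$$\begin{aligned}&U_t(x)\ge U_{t+1}(x)+\sum_jp_{jt}\big[r_j+U_{t+1}(x-a_j)-U_{t+1}(x)\big]^+&&\forall t\le\tau,\\&U_t(x-e_i)-U_t(x)\le z_i&&\forall i,\ t\le\tau+1.\end{aligned}\tag{13}$$

Moreover, $U_1(kc)=\rho_1-\hat G_1(0)$. Since $\bar x_{\tau+1}\in S_{N+1}$, we have $U_{\tau+1}(0)=0$.

Each $U_t$ is periodic and invariant under $S_N$, and $x-M^+Mx\in S_N$. Hence $U_t(x)=\tilde U_t(Mx/P)$, where $\tilde U_t(\theta)=U_t(PM^+\theta)$ is a function on $\mathbb R^q/\mathbb Z^q$ with Lipschitz constant $O(P)$. Let $g_t=\tilde U_t*F\in\mathcal P$. The inequalities in (13) are preserved by translating and averaging, so the functions $g_t(Mx/P)$ also satisfy them. By (5) and (6),

$$|g_t\cdot\varphi(x)-U_t(x)|=O(P/m).\tag{14}$$

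Now take any feasible solution to problem (7). By (7a), (7b) and the first inequality in (13),

$$\begin{aligned}\sum_jp_{jt}r_jy_{jt}+g_{t+1}\cdot\mu_{t+1}&=g_{t+1}\cdot\mu_t+\sum_jp_{jt}\sum_{s\in\mathcal K}\mu_{jt}(s)\Big\{r_j+g_{t+1}\Big(s-\frac{Ma_j}P\Big)-g_{t+1}(s)\Big\}\\&\le g_t\cdot\mu_t.\end{aligned}$$

By (7c), (7d) and the second inequality in (13),

$$g_{\tau+1}\cdot\varphi(0)\le g_{\tau+1}\cdot\mu_{\tau+1}+z\cdot w_{\tau+1}.$$

The objective value equals $kz\cdot c-z\cdot w_{\tau+1}+\sum_{t,j}p_{jt}r_jy_{jt}$. Adding the inequalities above and using (14), we obtain

$$Z_F\le kz\cdot c+g_1\cdot\varphi(kc)-g_{\tau+1}\cdot\varphi(0)=Z_D-\hat G_1(0)+O(P/m).$$

By Lemmas 1 and 2, the right side is at most $\mathrm{OPT}+O(P/m+\sqrt P)$. □

The proof also gives explicit value function approximations, namely

$$\tilde V_t(x)=z\cdot x+g_t\cdot\varphi(x)-g_{\tau+1}\cdot\varphi(0).\tag{15}$$

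By (6), the functions $g_t\cdot\varphi(x)$ satisfy (13). Hence the functions in (15) are nondecreasing on $\mathcal X$, and the one for $\tau+1$ is nonnegative there. Replacing that one with zero gives a feasible solution to problem (3) with value $\mathrm{OPT}+O(P/m+\sqrt P)$.

## 6 Using a Single Frequency

The size of problem (7) is exponential in $q$. In this section, we keep only one frequency $\omega\in\mathbb R^{\mathcal L}$. We add complex variables $\psi_t$ and $\chi_{jt}$ to problem (4), along with the constraints

$$\begin{aligned}&\psi_1=e^{\iota k\omega\cdot c},\qquad\psi_{t+1}=\psi_t+\sum_jp_{jt}(e^{-\iota\omega\cdot a_j}-1)\chi_{jt}&&\forall t\le\tau\\&|\chi_{jt}|\le y_{jt},\qquad|\psi_t-\chi_{jt}|\le1-y_{jt}&&\forall j,\ t\le\tau\\&|1-\psi_{\tau+1}|\le\sum_i|\omega_i|\,w_{i,\tau+1}.\end{aligned}\tag{16}$$

The result is a second-order cone program with $O(|\mathcal J|\tau)$ additional variables and constraints. We denote its value by $Z_\omega$. Any policy gives a feasible solution through $\psi_t=\mathbb Ee^{\iota\omega\cdot X_t}$ and $\chi_{jt}=\mathbb E[u_{jt}e^{\iota\omega\cdot X_t}]$, so $\mathrm{OPT}\le Z_\omega\le Z_A$.

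These constraints have a simple interpretation. The modulus $|\psi_t|$ measures how concentrated the remaining capacities are. Random demand shrinks it, and restoring it requires departing from the static policy. Selling out requires it to end near one. The next lemma quantifies this tradeoff.

**Lemma 3** *Let $z'\in\mathcal Z$ and $r_j'=f_j-z'\cdot a_j$. Suppose that $|h_i|\le z_i'$ for all $i$, and $|h\cdot a_j|\le|r_j'|$ for all $j\in\mathcal J_n\cup\dots\cup\mathcal J_N$. Then, for $\alpha>0$ and $\omega=\alpha h$,*

$$Z_D-Z_\omega\ge\frac1\alpha\Big(1-\big|\mathbb Ee^{-\iota\omega\cdot B_{kn}}\big|^k\Big).$$

**Proof** Take a feasible solution and let $\ell_t=\sum_jp_{jt}|r_j'|\,|y_{jt}-\bar y_j|$. By complementary slackness, its objective value is $Z_D-z'\cdot w_{\tau+1}-\sum_t\ell_t$. For $t>k(n-1)$, we write

$$\psi_{t+1}-\psi_t\,\mathbb Ee^{-\iota\omega\cdot B_t}=\sum_jp_{jt}(e^{-\iota\omega\cdot a_j}-1)(\chi_{jt}-\bar y_j\psi_t).$$

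The terms with $r_j'=0$ vanish. For the others, $\bar y_j\in\{0,1\}$, so $|\chi_{jt}-\bar y_j\psi_t|\le|y_{jt}-\bar y_j|$. Thus the right side has modulus at most $\alpha\ell_t$. The constraints imply $|\psi_t|\le1$ for $t\le\tau$, and iterating from the start of phase $n$ gives

$$|\psi_{\tau+1}|\le\big|\mathbb Ee^{-\iota\omega\cdot B_{kn}}\big|^k+\alpha\sum_t\ell_t.$$

The last constraint in (16) gives $|\psi_{\tau+1}|\ge1-\alpha z'\cdot w_{\tau+1}$. Combining the two bounds proves the lemma. □

We call an instance *exposed* if $\operatorname{Var}(h\cdot B_{kn})>0$ for some $n$ and some $h\in S_n^\perp$. This condition does not depend on $k$.

**Proposition 3** *(a) If the instance is not exposed, then $Z_D-\mathrm{OPT}=O(\sqrt P)$. If it is exposed, then there is a fixed vector $v$ such that $\omega=v/\sqrt k$ gives $Z_D-Z_\omega=\Omega(\sqrt k)$.*

*(b) Suppose that the instance is exposed and $N=1$, and let $q=\dim\mathcal Z$. Then $v$ can be chosen so that*

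$$\liminf_{k\to\infty}\frac{Z_D-Z_\omega}{Z_D-\mathrm{OPT}}\ge\frac{0.45}{\sqrt q}.$$

*If $q=1$, then the right side can be replaced by $0.56$.*

**Proof** If the instance is not exposed, then $\xi_n\in S_n$ almost surely. Hence $G_n(0)=H_n(0)\le G_{n+1}(0)$, so $G_1(0)=0$ and Lemma 1 applies.

Otherwise, take $n$ and $h\in S_n^\perp$ with $s^2=\operatorname{Var}(h\cdot B_{kn})>0$. Scaling $h$ down, we may assume that it satisfies the hypotheses of Lemma 3 with $z'=z$. Taking $\alpha=1.6/(s\sqrt k)$ gives

$$\liminf_{k\to\infty}\frac{Z_D-Z_\omega}{\sqrt k}\ge\frac{1-e^{-1.28}}{1.6}\,s\ge0.45\,s.\tag{17}$$

For (b), let $\Sigma$ be the covariance matrix of $B_1$. Choose $z^1,z^2\in\mathcal Z$ to maximize $s=|\Sigma^{1/2}h|$, where $h=(z^1-z^2)/2$. We have $s>0$ because the affine hull of $\mathcal Z$ is $z+S_1^\perp$. Both vectors are nonnegative, and $f_j-z^1\cdot a_j$ and $f_j-z^2\cdot a_j$ never have opposite signs. Hence Lemma 3 applies with $z'=(z^1+z^2)/2$, and (17) holds for this $s$.

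The function $G_2(x)$ is the maximum of $v\cdot x$ over a box on which $v\le z$, with $v_i=0$ whenever $z_i=0$. By linear programming duality, $H_1(x)$ is the maximum of $v\cdot x$ over the points of this box that satisfy $(r+A^\top v)\cdot\delta\le0$ for all $\delta\in\mathcal D_1$. For such a point, $z-v$ is complementary to $\bar y$, so it lies in $\mathcal Z$. Lemma 1 and the central limit theorem, with uniform integrability, now give

$$\limsup_{k\to\infty}\frac{Z_D-\mathrm{OPT}}{\sqrt k}\le\mathbb E\max_{v\in\mathcal C}v\cdot\Gamma=\frac12\,\mathbb E\max_{v,v'\in\mathcal C}(v-v')\cdot\Gamma\le s\,\mathbb E|\Gamma|.$$

Here $\mathcal C=\Sigma^{1/2}(z-\mathcal Z)$ has diameter $2s$, and $\Gamma$ is a standard normal vector in a $q$-dimensional subspace containing $\mathcal C$. Finally, $\mathbb E|\Gamma|\le\sqrt q$, and $\mathbb E|\Gamma|=\sqrt{2/\pi}$ when $q=1$. □

Two examples show that the established bounds can miss the whole gap.

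**Separable approximations.** There are two legs with $c=(1,1)$, and all fares are one. In the first phase, the two single-leg itineraries are each requested with probability $1/2$. In the second phase, every request is for the connecting itinerary. Let $D$ be binomial with parameters $(k,1/2)$. Accepting every feasible request is optimal even with hindsight, so $\mathrm{OPT}=k+\mathbb E\min\{D,k-D\}$, whereas $Z_D=3k/2$. Any separable feasible solution to problem (3) satisfies

$$\tilde V_1(k,k)\ge k+\mathbb E\tilde V_{k+1}(k-D,D)=k+\mathbb E\tilde V_{k+1}(D,D)\ge k+\mathbb ED=Z_D.$$

For $k=100$, the deterministic, affine and separable piecewise linear bounds all equal $150$, and $\mathrm{OPT}\approx146.02$. Lemma 3 with $n=1$, $z'=(\frac12,\frac12)$, $h=(\frac12,-\frac12)$ and $\alpha=0.32$ gives $Z_\omega\le147.74$.

**Perfect hindsight.** There is one leg with $c=1$. In the first phase, every request has fare one. In the second phase, a request with fare two arrives with probability $1/2$. If there are $D$ such requests, then the hindsight revenue is $k+D$, whose mean is $Z_D=3k/2$. Here $z=1$ and $S_2=\{0\}$, so the instance is exposed. Thus the hindsight bound exceeds $\mathrm{OPT}$ by order $\sqrt k$.

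## 7 Polynomial Approximations

We now return to the idea of tracking higher moments. Let $Z_d$ be the value of problem (3) over the polynomials of degree at most $d$ that are nondecreasing on $\mathcal X$. All cross terms are allowed. Monotonicity means that the marginal value of a seat is nonnegative, a property that the approximations in (15) have.

**Proposition 4** *For every instance, uniformly in $d\ge1$, we have*

$$\textit{(a)}\ \ Z_D-Z_d=O\big((dk)^{1/3}\big),\qquad\qquad\textit{(b)}\ \ Z_d-\mathrm{OPT}=O\big(k/d+\sqrt P\big).$$

*(c) There is an exposed instance with one flight leg on which (a) holds without the monotonicity requirement.*

**Proof** (a) The approximation $z\cdot x+\rho_t$ is feasible, so $\mathrm{OPT}\le Z_d\le Z_D$. We may therefore assume that $d\le\eta\sqrt k$ for a small constant $\eta$. Let $\beta$ be the smallest positive entry of $b_1,\dots,b_N$, or one if there is none. Set $R=\lceil(dk)^{2/3}\rceil$ and $Q=\lfloor\beta R/4\rfloor$. For small $\eta$ and large $k$, we have $2R<k$ and $Q\ge\max\{d^2,4\}$.

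We begin with a standard discretization argument; see Ehlich and Zeller (1964). Let $g$ be a univariate polynomial of degree at most $d$, with maximum norm $\|g\|$ on $[-Q,Q]$. Markov's inequality $\|g'\|\le d^2\|g\|/Q$ shows that $\|g\|$ is at most twice the maximum of $|g|$ over the integers in this interval. Bernstein's inequality $|g'(x)|\le d\|g\|/\sqrt{Q^2-x^2}$ then bounds $|g(0)-g(-1)|$ by $4d/Q$ times this maximum. By duality, there are weights $\alpha_s$, independent of $g$, such that

$$g(0)-g(-1)=\sum_{s=-Q}^Q\alpha_s\,g(s),\qquad\sum_s|\alpha_s|\le4d/Q.\tag{18}$$

Take a feasible solution with $\tilde V_1(kc)\le Z_D$. Closing all itineraries gives $\tilde V_t\ge\tilde V_{t+1}\ge0$. We first show that this solution barely notices the noise in the middle of a phase.

The *middle* of phase $n$ consists of all but its first and last $R$ periods, and we write it as $t_0\le t<t_1$. Call leg $i$ *moving* if $b_{in}>0$. For $t_0\le t\le t_1$, a moving leg has $4Q\le\bar x_{it}\le kc_i-4Q$. Take $x\in\mathcal X$ with $|x-\bar x_{t_0}|_\infty\le Q$, and let $x_t=x-(t-t_0)b_n$. Write $\nabla_iV(x)=V(x)-V(x-e_i)$.

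For a moving leg $i$ and an integer vector $v$ supported on the moving legs with $|v|_\infty\le2Q$, we claim that

$$\sum_{t_0\le t<t_1}\big|\nabla_i\tilde V_{t+1}(\lfloor x_t\rfloor+v)\big|=O(k).\tag{19}$$

Indeed, with $l=\lceil1/\beta\rceil$, we have $\lfloor x_{t+l}\rfloor\le\lfloor x_t\rfloor-e_i$. By monotonicity in the state and in time, the term for $t$ is at most

$$\tilde V_{t+1}(\lfloor x_t\rfloor+v)-\tilde V_{t+l+1}(\lfloor x_{t+l}\rfloor+v),$$

where we omit the second term if $t+l\ge t_1$. The sum telescopes to at most $lZ_D$. This is our only use of monotonicity in the state.

Applying (18) along a moving leg $i'$ and then using (19), we obtain, for such $v$ with $|v|_\infty\le Q$,

$$\sum_{t_0\le t<t_1}\big|\nabla_{i'}\nabla_i\tilde V_{t+1}(\lfloor x_t\rfloor+v)\big|=O(dk/R).\tag{20}$$

Let $X_t$ be a random rounding of $x_t$ with mean $x_t$, independent of $B_t$. The static policy sells only on moving legs, so the constraints of problem (3) give

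$$\mathbb E\tilde V_t(X_t)\ge\sum_j\lambda_{jn}f_j\bar y_j+\mathbb E\tilde V_{t+1}(X_t-B_t).$$

The vectors $X_t-B_t$ and $X_{t+1}$ have the same mean. Both differ from $\lfloor x_t\rfloor$ only on moving legs, and by at most one on each. On this cube, $\tilde V_{t+1}$ differs from an affine function by at most a constant times the sum of its absolute second differences there. Replacing $X_t-B_t$ with $X_{t+1}$, adding over $t$ and using (20), we get

$$\tilde V_{t_0}(x)\ge(t_1-t_0)\sum_j\lambda_{jn}f_j\bar y_j+\mathbb E\tilde V_{t_1}(X_{t_1})-O(dk/R).\tag{21}$$

To join the phases, consider a process that starts at $kc$ and follows the static policy outside the middles, rejecting infeasible sales. If it enters a middle in a state $x$ with $|x-\bar x_{t_0}|_\infty\le Q$, then it jumps to $X_{t_1}$ and collects the revenue in (21). Otherwise, it stops.

The virtual version of this process makes the same jumps without rejecting sales. Its deviation from the fluid path is a stopped martingale with $O(R)$ bounded increments. By (2), the number of rejections and the deviation of the real process are at most a constant times the norm of this martingale. Thus the expected number of rejections is $O(\sqrt R)$. By Chebyshev's inequality, the probability of stopping is $O(1/R)$, and stopping forfeits $O(k)$ in revenue. Chaining (21) with the constraints of problem (3) yields

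$$\tilde V_1(kc)\ge Z_D-O(dk/R+\sqrt R)=Z_D-O\big((dk)^{1/3}\big).$$

(b) The claim is immediate for $d\le\sqrt k$. Since $Z_d$ is nonincreasing in $d$, we may assume that $\sqrt k\le d\le k$. Use (15) with $M=I$ and $m=\lfloor\eta dP/k\rfloor$, which is positive for large $k$. Apart from its affine part, each function is a sum of $k^{O(1)}$ exponentials $e^{\iota\omega\cdot x}$ with coefficients $O(k)$. For a small constant $\eta$, all of these satisfy $|\omega\cdot x|\le d/(2e)$ on $\mathcal X$.

Replace each exponential with its Taylor polynomial of degree $d$. Each remainder is at most $2^{-d}$, so the total error is at most some $\epsilon=k^{O(1)}2^{-\sqrt k}$. Adding $2\epsilon(\tau+1-t+\sum_ix_i)$ restores feasibility and monotonicity at a cost of $o(1)$. The resulting value is $\mathrm{OPT}+O(P/m+\sqrt P)$, as required.

(c) Take one leg with $c=1$ and two identical phases, in which fares two and one are each requested with probability $1/2$. We have $\bar y=(1,0)$, $\beta=1/2$ and $S_n=\{0\}$, so the instance is exposed. It is enough to prove (19) without monotonicity.

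Closing both itineraries gives $\tilde V_t(x)\ge\tilde V_{t+1}(x)$. Opening both gives $\tilde V_t(x)\ge\tilde V_{t+1}(x-1)$ for $x\ge1$. Let $x_t'=\lfloor x_t\rfloor+v$, so that $x_{t+2}'=x_t'-1$. Both $\tilde V_{t+1}(x_t')$ and $\tilde V_{t+1}(x_t'-1)$ then lie between $\tilde V_{t+2}(x_{t+2}')$ and $\tilde V_t(x_t')$. Hence the sum in (19) is at most $\tilde V_{t_0}(x_{t_0}')+\tilde V_{t_0+1}(x_{t_0+1}')$.

For $t\in\{t_0,t_0+1\}$, we have $0\le k-x_t'\le(t-1)/2+4Q\le t-1$. The same two inequalities therefore bound each of these terms by $\tilde V_1(k)\le Z_D$. □

On an exposed instance, the fraction of the gap $Z_D-\mathrm{OPT}$ that nondecreasing polynomials remove tends to zero if $d/\sqrt k\to0$ and to one if $d/\sqrt k\to\infty$. In particular, one sine and one cosine eventually give a tighter bound than all nondecreasing polynomials of any fixed degree.

## 8 Conclusions

We studied what the reduced affine program must track in order to capture the $\sqrt k$ term in the optimal revenue of a fixed instance with finitely many demand phases. Polylogarithmically many values of the characteristic function capture all of this term, and one value captures a positive fraction. Nondecreasing polynomials need degree of order $\sqrt k$ to capture any fraction.

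Our results concern upper bounds, and we have not tested the programs computationally or analyzed the policies derived from their optimal solutions. It would also be of interest to know how much of the gap a number of frequencies polynomial in the number of flight legs can remove.
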